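# Variance Decay in Safe Active Learning with Gaussian Processes: An Elementary Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Safe active learning excites a dynamical system with trajectories on which a Gaussian process model is most uncertain. Zimmer, Meister and Nguyen-Tuong showed that, for the Gaussian kernel in dimension $d$, the average determinant of the predictive covariances after $n$ trajectories is $O(\log(n)^{d+1}/n)$. We give a self-contained proof of about one page. It keeps a single point of each trajectory and adds the terms of the exponential series to the kernel matrix one at a time. No spectral theory, low-rank approximation or quoted bound on the information gain is needed. For trajectories with at least two points, Bessel's inequality gives a still shorter proof and the optimal rate $O(1/n)$.

## 1 Introduction

An active learner chooses its own measurements in order to obtain an accurate model from few of them. For time-series models, a measurement is a whole section of an input trajectory. On a physical system, the choice is further limited to sections believed to be safe.

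Zimmer, Meister and Nguyen-Tuong [1] model the system by a Gaussian process (GP) and select the admissible section whose predictive covariance has the largest determinant. Their main theorem states that the average determinant is $O(\log(n)^{d+1}/n)$. This is Theorem 2 in the corrected version of [1], and Theorem 3 there extends it to changing safe regions. Four lemmas reduce the claim to a bound on the maximum information gain. That bound carries most of the difficulty and is imported from [2].

In this paper we prove the theorem from textbook facts about determinants and Gaussian vectors. The contributions are:

- We reduce trajectories to single points at the outset, so that only scalar variances have to be bounded.
- We obtain the rate of [1], for every dimension and trajectory length and with or without safety constraints, from rank-one updates and a geometric series.
- For trajectories with at least two points, we give a second argument that uses no log-determinant and removes the factor $\log(n)^{d+1}$.

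Section 2 compares the argument with earlier ones, and Section 3 fixes the setting. Section 4 states the results, and Section 5 illustrates their hypotheses. Complete proofs are in the Appendix.

## 2 Related Work

Sums of predictive variances are usually bounded through the information gain $\frac12\log\det(I+\sigma^{-2}K)$, where $K$ is the kernel matrix. In [2], this quantity is estimated by combining submodularity, a discretization found by the probabilistic method, and the spectrum of the kernel operator. The analysis in [1] and its multi-output extension [3] rely on these estimates.

Shorter estimates have since been found. Vakili et al. [4] split the kernel into a low-rank part and a small remainder. They assume uniformly bounded Mercer eigenfunctions, which, as noted in [5], does not appear to have been verified for the Gaussian kernel. Janz et al. [5] avoid this assumption. They bound the effective dimension by a similar splitting and integrate over the noise level. This gives the sharp order $\log(n)^{d+1}/(\log\log n)^d$ for the information gain (see also [6]), a refinement we do not pursue. The splitting can also be obtained by truncating the Taylor features of the Gaussian kernel [7], as in [8, 9].

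The shortest proof we can assemble from these works passes to the information gain, truncates the kernel, estimates the remainder, counts the retained features, bounds the two parts separately, and balances them. We use the same Taylor features but do not split the kernel. One inequality treats every feature alike, and the resulting series is geometric. The passage from scalar variances to a log-determinant is the standard one of [2, Lemmas 5.3 and 5.4]. Our feature-by-feature bound is a form of Hadamard's inequality. It is a worst-case counterpart of the bound of Seeger et al. [10], which concerns random designs and Mercer eigenvalues.

Our second argument is closest to the generalized elliptical potential lemmas of [11, 12]. In finite dimensions, its use of Bessel's inequality amounts to telescoping the trace of a posterior covariance. Zhu et al. [12] use that telescoping, together with Hölder's inequality, to control the rounds with large variance. Here it is applied to all rounds, with weighted Taylor features. We are not aware of an earlier statement of the resulting $O(1/n)$ rate for trajectories.

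## 3 Safe Active Learning with Trajectories

### 3.1 The Gaussian Process Model

Let $X\subset\mathbb R^d$ be bounded. As in [1, Section 3.1], the noise variance is $\sigma^2>0$ and the kernel is

$$k(x,x')=\sigma_f^2\exp\left(-\tfrac12\|\Lambda(x-x')\|^2\right).$$

The hyperparameters are fixed, and the hypothesis $k\le1$ of [1] means that $0<\sigma_f\le 1$. A trajectory is a tuple $\tau\in X^m$ with $m\ge1$. After $\tau_1,\dots,\tau_{i-1}$ have been measured, its predictive covariance is

$$\Sigma_{i-1}(\tau)=k(\tau,\tau)-k(T,\tau)^{\top}\bigl(k(T,T)+\sigma^2I\bigr)^{-1}k(T,\tau),\tag{1}$$

where $T$ lists all points measured so far, including any initial data. Our bounds involve the quantities

$$B=\exp\Bigl(2\sup_{x\in X}\|\Lambda x\|^2\Bigr),\qquad L=\log\bigl(e+nB/\sigma^2\bigr)\ge1 .$$

### 3.2 The Exploration Scheme

In iteration $i$, the algorithm has a set $A_i\subseteq X^m$ of admissible trajectories and executes

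$$\tau_i\in\operatorname*{argmax}_{\tau\in A_i}\ \det\Sigma_{i-1}(\tau).\tag{2}$$

Without safety constraints, $A_i$ consists of the parametrized trajectories, such as ramps, that continue from the current start point. This is the setting of [1, Theorem 2]. With safety constraints, $A_i$ contains only those that the current safety model accepts. This is the setting of [1, Theorem 3]. We allow arbitrary sets $A_i$, which may depend on all past observations, so both settings are covered at once.

## 4 Theoretical Results

We first reduce trajectories to points and derive the theorem of [1]. We then give the second argument for $m\ge2$.

### 4.1 Decay of the Average Determinant

For points $x_1,\dots,x_n\in X$, let $v_i\in[0,1]$ denote the predictive variance at $x_i$ given one noisy measurement at each of $x_1,\dots,x_{i-1}$ and no other data.

**Lemma 1.** *For any trajectories $\tau_1,\dots,\tau_n$, one can choose a point $x_i$ of each $\tau_i$ such that $\det\Sigma_{i-1}(\tau_i)\le v_i^m$ for all $i$.*

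It therefore suffices to bound scalar variances.

**Lemma 2.** *For any $x_1,\dots,x_n\in X$,*

$$\sum_{i=1}^n v_i\le e\,(1+\sigma^2)\,L\,(1+L)^d .$$

These two lemmas give Theorems 2 and 3 of [1], with an explicit constant and without convexity of $X$.

**Theorem 1.** *Let $m\ge1$, let $\tau_1,\dots,\tau_n$ be chosen by (2), and let $\tilde\tau_i\in A_i$ be any admissible trajectories. Then*

$$\frac1n\sum_{i=1}^n\det\Sigma_{i-1}(\tilde\tau_i)\ \le\ \frac{e\,(1+\sigma^2)\,L\,(1+L)^d}{n}\ =\ O\!\left(\frac{\log(n)^{d+1}}{n}\right).$$

### 4.2 Trajectories with at Least Two Points

If $m\ge2$, Lemma 1 calls only for a bound on $\sum_i v_i^2$. This is easier to obtain, because successive prediction errors are orthogonal.

**Lemma 3.** *For any $x_1,\dots,x_n\in X$,*

$$\sum_{i=1}^n v_i^2\le 2^dB\,(1+\sigma^2).$$

**Theorem 2.** *In the setting of Theorem 1, if $m\ge2$, then*

$$\frac1n\sum_{i=1}^n\det\Sigma_{i-1}(\tilde\tau_i)\ \le\ \frac{2^dB\,(1+\sigma^2)}{n}.$$

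The order $1/n$ cannot be improved whenever the first determinant is positive. The experiments in [1] use $m=5$. Theorem 1 does not use Lemma 3, and Theorem 2 does not use Lemma 2.

## 5 Illustrations

The following examples explain the hypotheses. In each of them $d=1$ and $X=[0,1]$, and the Gaussian kernel has $\sigma_f=\Lambda=1$.

**Example 1 (The kernel).** The condition $k\le1$ in [1, Theorem 2] must be read together with that paper's standing choice of the Gaussian kernel. For $k(x,x')=\mathbf 1\{x=x'\}$, some ramp from the current start point always consists of $m$ distinct unmeasured points. Every selected determinant then equals $1$.

**Example 2 (Admissible comparisons).** Under safety constraints, the trajectories $\tilde\tau_i$ must lie in the safe region, as they do in the proof of [1, Theorem 3]. Suppose that only the constant trajectory at $0$ is admissible. The predictive covariance of the ramp $(1/m,2/m,\dots,1)$ then always dominates its covariance given the exact function value at $0$. The latter is a fixed positive definite matrix, so the determinant does not decay.

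**Example 3 (One-point trajectories).** Theorem 2 needs $m\ge2$. If $m=1$ and a single point is admissible, then $\Sigma_{i-1}(\tau_i)=\sigma^2/(\sigma^2+i-1)$, and the sum of these numbers diverges.

## 6 Conclusions

The variance decay theorem of [1] follows from the exponential series and elementary determinant inequalities. The sum of determinants is bounded along every sequence of executed trajectories, so the parametrization and the safety model need no separate analysis. Once trajectories have two points, this sum is bounded independently of $n$.

## 7 Appendix

### 7.1 The Exponential Series

For $\nu\in\mathbb N_0^d$, write $|\nu|=\sum_l\nu_l$, $\nu!=\prod_l\nu_l!$ and $z^\nu=\prod_l z_l^{\nu_l}$. With $z=\Lambda x$ and $z'=\Lambda x'$, define the Taylor features

$$\phi_\nu(x)=\sigma_f\,e^{-\|z\|^2/2}\,\frac{z^\nu}{\sqrt{\nu!}} .$$

Multiplying $d$ exponential series gives $\sum_\nu t^{|\nu|}z^\nu (z')^\nu/\nu!=e^{t\langle z,z'\rangle}$. Taking first $t=1$, and then $t=e$ with $z'=z$, we obtain for $x,x'\in X$

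$$\sum_\nu\phi_\nu(x)\phi_\nu(x')=k(x,x'),\qquad \sum_\nu e^{|\nu|}\phi_\nu(x)^2=\sigma_f^2\,e^{(e-1)\|z\|^2}\le B.\tag{3}$$

We also use the geometric series, for $s>0$:

$$\sum_\nu e^{-|\nu|/s}=\Bigl(1+\frac1{e^{1/s}-1}\Bigr)^d\le(1+s)^d.\tag{4}$$

### 7.2 Proofs on the Decay of the Average Determinant

Formula (1) depends only on the measurement locations. We may therefore fix the realized locations, however they were chosen. We then read (1) as a conditional covariance for an auxiliary centered GP $f$ with kernel $k$, observed at these fixed locations with independent $\mathcal N(0,\sigma^2)$ noise.

**Proof of Lemma 1.** Let $x_i$ be a point of $\tau_i$ with the largest diagonal entry in $\Sigma_{i-1}(\tau_i)$. By Hadamard's inequality, the determinant is at most the product of the diagonal entries, and hence at most the $m$-th power of this one. Discarding measurements cannot decrease a Gaussian conditional variance. Keeping only those at $x_1,\dots,x_{i-1}$ shows that this entry is at most $v_i$. ∎

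**Proof of Lemma 2.** Let $y_i=f(x_i)+\varepsilon_i$ be the measurements and $K=(k(x_i,x_j))_{i,j\le n}$. The determinant of a Gaussian covariance matrix is the product of the successive conditional variances, so $\det(\sigma^2I+K)=\prod_i(\sigma^2+v_i)$. Since $\log(1+u)\ge u/(1+u)$ and $v_i\le1$,

$$\frac1{1+\sigma^2}\sum_{i=1}^n v_i\ \le\ \sum_{i=1}^n\log(1+\sigma^{-2}v_i)\ =\ \log\det(I+\sigma^{-2}K).\tag{5}$$

Put $a_\nu=\sigma^{-1}(\phi_\nu(x_i))_{i\le n}\in\mathbb R^n$. By (3),

$$\sigma^{-2}K=\sum_\nu a_\nu a_\nu^\top,\qquad \|a_\nu\|^2\le nB\sigma^{-2}e^{-|\nu|}\le e^{L-|\nu|}.$$

Adding $aa^\top$ to a matrix $M\succeq I$ multiplies its determinant by $1+a^\top M^{-1}a\le1+\|a\|^2$. Start from $I$, add the terms $a_\nu a_\nu^\top$ one at a time, and pass to the limit of these $n\times n$ matrices. This gives the first inequality in

$$\log\det(I+\sigma^{-2}K)\ \le\ \sum_\nu\log\bigl(1+e^{L-|\nu|}\bigr)\ \le\ eL\sum_\nu e^{-|\nu|/L}\ \le\ eL\,(1+L)^d .$$

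The second holds because $1+u\le(1+u^{1/L})^L\le\exp(Lu^{1/L})$ for $u\ge0$ and $L\ge1$. The third is (4). Together with (5), this proves the lemma. ∎

**Proof of Theorem 1.** By (2) and Lemma 1,

$$\det\Sigma_{i-1}(\tilde\tau_i)\le\det\Sigma_{i-1}(\tau_i)\le v_i^m.\tag{6}$$

Use $v_i^m\le v_i$, sum over $i$, and apply Lemma 2. ∎

### 7.3 Proofs for Trajectories with at Least Two Points

**Proof of Lemma 3.** By (3), we may take $f(x)=\sum_\nu w_\nu\phi_\nu(x)$ with independent standard normal $w_\nu$, the series converging in $L^2$. Let $y_i=f(x_i)+\varepsilon_i$, and consider the prediction errors

$$r_i=y_i-\mathbb E[y_i\mid y_1,\dots,y_{i-1}]=f(x_i)-\mathbb E[f(x_i)\mid y_1,\dots,y_{i-1}]+\varepsilon_i .$$

They are orthogonal in $L^2$, with $\mathbb E[r_i^2]=v_i+\sigma^2\le1+\sigma^2$ and $\mathbb E[f(x_i)r_i]=v_i$. By the Cauchy–Schwarz inequality and (3),

$$v_i^2=\Bigl(\sum_\nu\phi_\nu(x_i)\,\mathbb E[w_\nu r_i]\Bigr)^2\le B\sum_\nu e^{-|\nu|}\bigl(\mathbb E[w_\nu r_i]\bigr)^2 .$$

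Bessel's inequality gives $\sum_i(\mathbb E[w_\nu r_i])^2\le1+\sigma^2$ for each $\nu$. Summing over $i$ and using (4) with $s=1$ completes the proof. ∎

**Proof of Theorem 2.** Use $v_i^m\le v_i^2$ in (6), sum over $i$, and apply Lemma 3. ∎
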